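# On the Complexity of the Affine-Scaling Algorithm for Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Luo proved that the affine-scaling algorithm eventually converges linearly and asked how soon this happens. They observed that a polynomial estimate would make it a polynomial-time method for maximum flow. We show that no such estimate holds for arbitrary interior starting points. Fix the stepsize choice of Dikin, of Barnes (in any $L_p$-norm), or of Vanderbei, Meketon and Freedman, with any stepsize ratio. For every $N$ we construct a maximum flow problem on a planar acyclic network and an interior starting flow, both of encoding length polynomial in $N$, such that the $k$-th iterate carries at most a fraction $4(k+1)2^{-N}$ of the maximum flow. For Dikin's stepsize the network has $O(N)$ arcs. The bound also holds for adaptive stepsizes that are bounded away from zero and from the boundary, and for the dual algorithm on shortest path problems. The proof uses a degenerate cut to undo repeatedly the discretization errors of the algorithm. Our starting flows are not central. We also show that, from a central starting point and with the small stepsize of Tseng and Luo, the iteration count is polynomial on networks with polynomially bounded integer costs.

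KEY WORDS: Linear program, affine-scaling, maximum flow, worst case complexity.

## 1. Introduction

The affine-scaling algorithm of Dikin [Dik67], rediscovered by Barnes [Bar86] and by Vanderbei, Meketon and Freedman [VMF86], is the simplest interior point method for linear programming. Tseng and Luo [TsL89] showed, without non-degeneracy assumptions, that its costs converge linearly from some iteration $\bar k$ onward. They also showed that on network flow problems with integer data the limit is optimal once the stepsize ratio is at most $1/(6m\|c\|_1)$, where $m$ is the number of constraints and $c$ is the cost vector. Tsuchiya and Muramatsu [TsM95] later obtained optimality on all linear programs for steps of up to two-thirds of the way to the boundary. Tseng and Luo left the size of $\bar k$ open. They pointed out that a polynomial bound would give a polynomial-time algorithm for networks with small costs, and in particular for maximum flow.

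For general linear programs the algorithm has long been suspected not to be polynomial (see [ReS14]). The main evidence is due to Megiddo and Shub [MeS89], who studied its behaviour as the starting point tends to the boundary and found trajectories passing near all vertices of a Klee–Minty cube. The exponential bounds for path-following methods in [ABGJ18] use data of exponential encoding length. We know of no published lower bound for affine scaling with a fixed stepsize ratio that is superpolynomial in the encoding length. Networks are the case in which a positive answer seemed most likely. Their matrices are totally unimodular, the dual estimates are bounded by $\|c\|_1$ [TsL89, Section 6], and the dual algorithm does well on them in practice [ReV93].

We show that the algorithm, run in exact arithmetic from a suitable interior point of polynomial encoding length, needs exponentially many iterations to find even half of a maximum flow (Theorem 1 and Corollary 1). This holds for every stepsize considered in [TsL89]. For the small stepsize of Tseng and Luo we prove in addition that a central starting point gives a polynomial bound (Theorem 2). For that stepsize, therefore, the answer to their question depends on the starting point.

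Our networks are nested bridges, as in the counting gadget of Disser and Skutella [DiS15], which simplifies the networks of Zadeh [Zad73]. In those works, arc costs of different magnitudes dictate the order in which arcs are filled. We have no costs to use, so the order must be stored in the small coordinates of the iterate. The difficulty is that finite steps can change these coordinates by a constant factor each time a bridge is traversed, and the inner bridges are traversed exponentially often. Separating the scales by polynomially many bits cannot absorb such errors.

We therefore make the algorithm correct them. Each bridge is periodically driven close to a degenerate cut, where the iteration forgets the stored value and a redundant capacity constraint supplies a new one. The centering effect of affine scaling near a degenerate face is known from [TsM95], and redundant constraints were used to steer the central path in [DNT08]. Tracking the reciprocals of the variables comes from [TsL89, Section 5].

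## 2. Algorithm Description

Consider the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{P}$$

where $A$ is $m\times n$ with full row rank. Given a feasible $x^k>0$, let $X^k=\operatorname{diag}(x^k)$ and

$$\pi^k=(A(X^k)^2A^T)^{-1}A(X^k)^2c,\qquad r^k=c-A^T\pi^k. \tag{2.1}$$

The algorithm chooses $\lambda^k>0$ and sets

$$x^{k+1}_j=x^k_j(1-u^k_j),\qquad u^k=\lambda^kX^kr^k. \tag{2.2}$$

With a stepsize ratio $\beta\in(0,1)$, the classical choices of $\lambda^k$ are determined by

$$\|u^k\|_p=\beta\quad(1\le p\le\infty), \tag{2.3}$$
$$\|u^k\|_2=1, \tag{2.4}$$
$$\max\nolimits_j u^k_j=\beta. \tag{2.5}$$

These are, respectively, the stepsize of Barnes as extended in [TsL89], that of Dikin, and that of [VMF86]. We treat them through two conditions with a parameter $\gamma\in(0,1/2]$.

**Condition S.** $\gamma\le\|u^k\|_\infty\le 1/2$ for all $k$.

**Condition L.** $\|u^k\|_\infty\ge\gamma$ and $\max_j u^k_j\le 1-\gamma$ for all $k$.

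Condition S implies Condition L, and both imply $x^{k+1}\ge\gamma x^k$. Subject to these conditions, the stepsizes may be chosen in any manner.

In a maximum flow problem, the variables are the arc flows $f_e$ and the residual capacities $\kappa_e-f_e$. The cost is $-1$ on the flows leaving the source and $0$ elsewhere. Standard row operations, which do not affect the iterates, turn $A$ into a node-arc incidence matrix.

The increment $d=x^{k+1}-x^k$ minimizes $\sum_j(d_j/x_j^k)^2$ among all solutions of $Ad=0$ with the same cost. Hence it is an *electrical flow* from source to sink for the resistances $f_e^{-2}+(\kappa_e-f_e)^{-2}$ (compare [Mad16]).

Section 3 constructs the networks and defines a set of good flows. Section 4 shows that an iteration from a good flow makes little progress. Section 5 shows that the iterates stay good. Section 6 treats central starting points, and Section 7 treats the dual algorithm.

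## 3. Construction of the Networks

Fix $N\ge2$ and $\gamma\in(0,1/2]$. Logarithms are to base 2. Let

$$H=4\left\lceil K\left(N+\gamma^{-1}\log^2(N/\gamma)\right)\right\rceil,\qquad \epsilon=2^{-H},\qquad \sigma_i=\epsilon^{2i},\qquad \delta_i=\epsilon^{2i+1}.$$

Thus $\sigma_i=\epsilon\delta_{i-1}$ and $\delta_i=\epsilon\sigma_i$. Also let $M=10^5$ and $\nu=\epsilon^{3/4}$.

Here $K$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ below do not depend on it. Only finitely many products of constants and fixed powers of $2^N$, $H$ and $1/\gamma$ will occur. For large $K$ each is at most $\epsilon^{-1/100}$, and we use this without comment. In particular, errors of $O(\nu/\gamma)$ per iteration add up to less than $\sqrt\epsilon$ over $2^N$ iterations.

Define

$$C_0=16,\qquad P_i=C_{i-1}-\delta_{i-1},\qquad C_i=2P_i-1\qquad(1\le i\le N).$$

Then $14\cdot2^i\le C_i\le16\cdot 2^i$. The network $\mathcal N_0$ is one arc of capacity $C_0$, which we call level 0.

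A *cell* of level $i\ge1$ has terminals $s,t$ and a *threshold* $P$. Put $Q=C_i-P$. A *$p$-arm* is a path of two arcs with capacities $P$ and $P+\sigma_i$. A *$q$-arm* is one arc of capacity $Q$. There are two kinds of cells.

- A *plain cell* consists of a $p$-arm and a $q$-arm, both from $s$ to $t$.
- The *bridge* of level $i$ has threshold $P_i$. It surrounds $\mathcal N_{i-1}$, whose source and sink we call $s'$ and $t'$. It has $p$-arms $s\to s'$ and $t'\to t$, and $q$-arms $s\to t'$ and $s'\to t$.

We analyze two cases together.

**Case S.** Condition S holds, and $\mathcal N_i$ is the bridge of level $i$ together with $\mathcal N_{i-1}$.

**Case L.** Condition L holds, and in $\mathcal N_i$ the bridge is followed in series by one plain cell for each threshold

$$P_i\pm d,\qquad d\in D\cap[\delta_{i-1}/32,\,2],\qquad D=\{a2^{-j}: a,j\in\mathbb Z,\ 16\le a\le31\}.$$

The plain cells serve to shorten long steps.

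In either case each level has at most $\mu=O(NH)$ cells, and $P,Q\ge12$ in every cell. The network $\mathcal N_N$ is acyclic. It remains planar when a sink-to-source arc is added, because a bridge with such an arc has the shape of the complete graph on four nodes. Its maximum flow value is $C_N$, since saturating the outer arms requires just one unit of flow through $\mathcal N_{N-1}$.

We consider only *symmetric* flows, in which the two $p$-arms of each bridge carry equal flows, as do the two $q$-arms. Let $F_i$ be the flow through $\mathcal N_i$, and let $J_i=C_i-F_i$. In a cell of level $i$, denote the arm flows by $p,q$, and put $\bar p=P-p$ and $\bar q=Q-q$. The variables of the cell are copies of $p,\bar p,\bar p+\sigma_i,q,\bar q$. They satisfy

$$F_i=p+q,\qquad J_i=\bar p+\bar q,\qquad F_i-P=q-\bar p. \tag{3.1}$$

In the bridge we also have

$$F_{i-1}=p-q=1-\bar p+\bar q,\qquad J_{i-1}=\delta_{i-1}+\bar p+q. \tag{3.2}$$

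Consequently

$$J_i\ge\delta_i\quad(i<N),\qquad F_i\le1+J_l\quad(i<l). \tag{3.3}$$

The starting point $x^0$ is the symmetric flow with $F_N=1$ and $q=\sigma_i$ in every cell of level $i$.

We write $\Delta$ for the change in one iteration and a superscript $+$ for the new value. The arm resistances are

$$R_p=\bar p^{-2}+(\bar p+\sigma_i)^{-2}+2p^{-2},\qquad R_q=q^{-2}+\bar q^{-2}.$$

For a bridge let $R$ be the effective resistance of $\mathcal N_{i-1}$, and for a plain cell let $R=0$. Kirchhoff's laws are satisfied by the symmetric increment with

$$\Delta p+\Delta q=\Delta F_i,\qquad (R_p+R)\Delta p=(R_q+R)\Delta q. \tag{3.4}$$

Electrical flows are unique, so all iterates are symmetric. Both $\Delta p$ and $\Delta q$ have the sign of $\Delta F_i$. The bridge gives

$$\Delta F_{i-1}=\frac{R_q-R_p}{R_p+R_q+2R}\,\Delta F_i,\qquad\text{so}\qquad|\Delta F_{i-1}|\le|\Delta F_i|. \tag{3.5}$$

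Call a symmetric interior flow *good* if $1\le F_N\le C_N-5$ and every cell of every level $i$ satisfies

$$\min\{\bar p,q\}\le M\sigma_i,\qquad \min\{\bar p,\bar q,q\}\ge\delta_i/3. \tag{3.6}$$

The flow $x^0$ is good. Let $h_i=\delta_{i-1}/100$. Call a cell of level $i$ *regular* if $\min\{|F_i-P|,J_i\}\ge h_i$.

**Lemma 1.** At a good flow, the following hold for each cell of each level $i\ge 1$.

(a) $F_i,F_{i-1}\ge3/4$ and $p\ge1/2$. If $J_i>1$, then $\bar q\ge1/2$. If $J_i\le1$, then $p,q\ge1$ and $\bar p\le M\sigma_i$. Moreover,

$$0\le J_{i-1}-\delta_{i-1}-|F_i-P_i|\le2M\sigma_i. \tag{3.7}$$

(b) Suppose $\min\{|F_i-P|,J_i\}\ge h$ with $h_i\le h\le1$. If $F_i<P$, then $q\le M\sigma_i$ and all other variables of the cell are at least $h/2$. If $F_i>P$, then $\bar p\le M\sigma_i$ and all variables other than $\bar p$ and $\bar p+\sigma_i$ are at least $h/2$.

(c) If the bridge is regular, then $|\Delta F_{i-1}|\ge(1-\epsilon)|\Delta F_i|$. If it is not, then $J_{i-1}\le2\delta_{i-1}$ or $J_i<h_i$.

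**Proof:** By (3.2) and (3.6), $F_{i-1}\ge\min\{F_i,1\}-2M\sigma_i$. Hence every $F_i$ is at least $3/4$. The rest of (a) and (b) follows from (3.1), (3.2) and the first inequality of (3.6), using $\bar p+q=|q-\bar p|+2\min\{\bar p,q\}$.

By (b), a regular cell has a *closed* arm of resistance at least $(M\sigma_i)^{-2}$ and an *open* arm of resistance $O(\delta_{i-1}^{-2})$. Each cell can be crossed along at most two arms, so (3.6) and (3.3) give $R=O(\mu\delta_{i-1}^{-2})$. The first claim of (c) now follows from (3.5), and the second from (3.7). Q.E.D.

By (3.7), $F_{i-1}$ is nearly a tent-shaped function of $F_i$. Each level is therefore traversed about twice as often as the one above it.

## 4. Analysis of a Single Iteration

In Lemmas 2 to 4, the iteration starts from a good flow.

**Lemma 2.**

(a) If $1\le i\le N$ and $J_{i-1}\le1$, then $|\Delta F_{i-1}|\le|\Delta F_i|\le J_{i-1}/2$. In Case L, the factor $1/2$ can be replaced by $1/10$.

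(b) $0<\Delta F_N\le32$.

**Proof:** (a) Write $J=J_{i-1}$. In Case S, the bridge gives $|\Delta F_i|=|\Delta p|+|\Delta q|\le(\bar p+q)/2\le J/2$.

In Case L, we may assume $\Delta F_i\ne0$. By (3.7), $|F_i-P_i|\le J-\delta_{i-1}$. Let $P$ be the first threshold of a plain cell lying at least $h_i$ beyond $F_i$ in the direction of motion. The spacing of the thresholds gives $|P-F_i|\le h_i+J/16$. This cell is regular and has $\bar p,q\le1$.

If $\Delta F_i>0$, then $q\le M\sigma_i$, $\bar p\ge h_i$ and $\Delta p<\bar p$. So (3.4) gives

$$\Delta q\le q^2R_p\bar p=O(\sigma_i^2/h_i)\le\sigma_i.$$

Hence $F_i^+-P<q^+\le(M+1)\sigma_i$. If $\Delta F_i<0$, then likewise $|\Delta p|\le\bar p^2R_qq\le\sigma_i$, and $P-F_i^+<\bar p^+\le(M+1)\sigma_i$. In both cases

$$|\Delta F_i|\le J/100+J/16+(M+1)\sigma_i\le J/10.$$

(b) If all bridges are regular, Lemma 1(c) gives $\Delta F_N\le2|\Delta F_0|\le32$. Otherwise let $l$ be the highest level whose bridge is not regular. Then $\Delta F_N\le2|\Delta F_l|$. By Lemma 1(c), either $J_{l-1}\le1$, or $J_l\le1$ and $l<N$. Either way, part (a) gives $|\Delta F_l|\le1$. Q.E.D.

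For a cell of level $i$, introduce the scaled reciprocals

$$y=\frac{\sigma_i}{\bar p},\qquad \tilde y=\frac{\sigma_i}{\bar p+\sigma_i},\qquad z=\frac{\sigma_i}{\bar q},\qquad w=\frac{\sigma_i}{q}.$$

Let $u_y,u_{\tilde y},u_z,u_w$ be the corresponding coordinates of $u^k$, so that $y^+=y/(1-u_y)$, and similarly for the others. With $\theta=\bar p/(\bar p+\sigma_i)$, we have

$$\tilde y=\theta y=1-\theta,\qquad u_{\tilde y}=\theta u_y. \tag{4.1}$$

The next lemma shows that the inner levels have almost no effect on how a cell divides its increment.

**Lemma 3.** Every cell satisfies

$$|yu_y+\tilde yu_{\tilde y}+wu_w-zu_z|\le\nu. \tag{4.2}$$

If its level $i$ has $J_i\le1$, then also

$$y|u_y|\le z|u_z|+2\nu,\qquad z|u_z|\le2y|u_y|+2\nu, \tag{4.3}$$

$$|u_y|,\ |u_z|\le\min\{1/2,\ 4|\Delta F_i|/J_i+2M\nu\}. \tag{4.4}$$

**Proof:** Let $V_i$ be the potential drop of the electrical flow across $\mathcal N_i$. We claim that $|V_i|=O(\mu/\delta_i)$. For $i=0$ this follows from Lemma 2 and $J_0\ge\delta_0$.

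For $i\ge1$, every cell has an arm with drop $O(1/\delta_i)$. To see this, use (3.6), Lemma 1(a) and $|\Delta F_i|\le32$ as follows.

- If $\Delta F_i\ge0$, take the $p$-arm, where $\Delta p<\bar p$.
- If $\Delta F_i<0$ and $J_i>1$, take the $q$-arm, where $|\Delta q|<q$ and $\bar q\ge1/2$.
- If $\Delta F_i<0$ and $J_i\le1$, take the arm with the larger of $\bar p,\bar q$. By Lemma 2(a), this residual capacity is at least $|\Delta F_i|$.

The drops on the two arms are equal in a plain cell and differ by $V_{i-1}$ in the bridge. Hence $|V_i|\le O(\mu/\delta_i)+|V_{i-1}|$, and summing a geometric series proves the claim.

The expression in (4.2) equals $\sigma_i(R_p\Delta p-R_q\Delta q-2\Delta p/p^2)$. Its magnitude is at most $\sigma_i(|V_{i-1}|+256)=O(\mu\epsilon)\le\nu$.

If $J_i\le1$, then $q\ge1$, so $|wu_w|\le\nu$. Now (4.3) follows from (4.1) and (4.2). Also $y\ge1/M$. If $z\le y$, then $|u_z|\le2|\Delta F_i|/J_i$ and $|u_y|\le|u_z|+2M\nu$. If $z>y$, then $|u_y|\le2|\Delta F_i|/J_i$ and $|u_z|\le2|u_y|+2M\nu$. The bound $1/2$ holds by assumption in Case S and by Lemma 2(a) in Case L. Q.E.D.

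We also need steps that are not too short. The *windows* of level $i$ are the intervals

$$W_j=\left[\tfrac{65}{64}2^{-j},\ \tfrac{67}{64}2^{-j}\right],\qquad j\in\mathbb Z,\quad \epsilon^{3/4}\sigma_i\le2^{-j}\le\epsilon^{1/4}\sigma_i.$$

There are more than $H/2$ of them, and all lie above $3\delta_i$.

**Lemma 4.** If $i\ge1$ and $J_i$ lies in a window of level $i$, then $|\Delta F_i|\ge\gamma J_i/1000$.

**Proof:** Write $J=J_i$ and suppose that $|\Delta F_i|<\gamma J/1000$. We show that $\|u^k\|_\infty<\gamma$, which is a contradiction.

Below level $i$, all variables are at least $\delta_{i-1}/3\ge J$, and they change by at most $|\Delta F_i|$. At level $i$, use (4.4) and $p,q\ge1$.

It remains to treat the higher levels. By (3.7), $|F_{i+1}-P_{i+1}|\in[J-2\delta_i,J]$. The distance from $J$ to $D\cup\{0\}$ is at least $J/67$, and $\delta_i\le\epsilon^{1/4}J$. So $F_{i+1}$ is at distance at least $J/100$ from every threshold of level $i+1$. Furthermore $F_{i+1}\ge14$ and $J_{i+1}\ge13$. By (3.3), $J_l\ge13$ for all $l>i$. Then (3.7) gives $|F_l-P_l|\ge12$ for $l>i+1$.

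Thus Lemma 1(b) applies with $h=J/100$ to every cell of every level $l>i$, and Lemma 1(c) gives $|\Delta F_l|\le2|\Delta F_i|$. The variables that Lemma 1(b) bounds below by $J/200$ have relative changes of at most $0.4\gamma$. Their terms in (4.2) are $O(\sigma_l/J)=O(\epsilon)$. The remaining variables are either $q$, with $w\ge1/M$, or $\bar p$ and $\bar p+\sigma_l$, with $y\ge1/M$. By (4.1) and (4.2), their relative changes are $O(\nu)<\gamma$. Q.E.D.

Define the *heading* of level $i$ as the product of the signs of $R_q-R_p$ over the bridges above level $i$, counting zero as positive. By (3.5), $\Delta F_i$ is zero or has the sign of the heading.

**Lemma 5.** Suppose that $x^{k-1}$ and $x^k$ are good and give level $i\ge1$ different headings. Then $F_i\le2$ or $J_i\le3\delta_i$ at $x^k$.

**Proof:** The sign of $R_q-R_p$ changes in the bridge of some level $l>i$. Suppose that this bridge is regular at $x^{k-1}$. Since $x^k\ge\gamma x^{k-1}$, its open arm has resistance $O((\gamma\delta_{l-1})^{-2})<(M\sigma_l)^{-2}$ at $x^k$. By (3.6), the other arm then still has the larger resistance, which is a contradiction.

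So the bridge is not regular at $x^{k-1}$. Lemmas 1(c) and 2(a) show that $J_{l-1}\le3\delta_{l-1}$ or $J_l\le1$ at $x^k$. The first alternative with $l-1=i$ is the claim. In all other cases, (3.3) gives $F_i\le2$. Q.E.D.

## 5. Exponential Growth of the Number of Iterations

For a fixed cell of level $i$, let

$$Y=y+\tilde y,\qquad Z=Y+w-z.$$

By (4.2), $Z$ is almost conserved to first order. It is the stored value mentioned in the Introduction. We first bound the effect of finite steps on $Z$ away from saturation.

**Lemma 6.** Consider at most $2^N$ consecutive iterations, each starting from a good flow with $J_i>1$.

(a) In each of them, $z,z^+\le\nu$ and $Z^+\ge Z-O(\nu)$.

(b) In each one that starts with $F_i\le2$, we have $|Z^+-Z|=O(\nu/\gamma)$.

(c) Suppose that $F_i$ is monotone during these iterations and that initially $Z\le\Lambda$, where $1\le\Lambda\le1/\epsilon$. Then $Z\le G\Lambda$ throughout. Here $G\ge1$ depends only on $N,H,\gamma$, and $\log G=O(\log(1/\gamma)\log(NH))$.

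**Proof:** Since $\bar q\ge1/2$, the numbers $z$, $z^+$ and $|zu_z|$ are at most $\nu$. Part (a) follows from (4.2) and $u/(1-u)\ge u$.

In (b), $\bar p\ge10$, so $Y$, $Y^+$ and $|yu_y|$ are at most $\nu$ as well. Then (4.2) gives $|wu_w|=O(\nu)$, and $|w^+-w|\le|wu_w|/\gamma$.

In (c), one of $y,w$ is nondecreasing. Call it $\phi$, and call the other, which is nonincreasing, $\psi$. Both start below $2\Lambda$. Write $\phi^+=\phi/(1-\alpha)$ and $\psi^+=\psi/(1+\alpha')$, with $0\le\alpha\le1-\gamma$ and $\alpha'\ge0$. By (4.1) and (4.2),

$$\phi\alpha\le2\psi\alpha'+2\nu.$$

If $\phi$ ever exceeds $16\Lambda$, it is at most $16\Lambda/\gamma$ when it first does so. Consider the iterations after that time. Those with $\phi\alpha\le4\nu$ contribute at most 1 to $\sum\alpha$.

For the others, use the nondecreasing quantity $\zeta=\log(4\Lambda/\psi)\ge1$. They satisfy $\alpha'\ge\phi\alpha/(4\psi)\ge2^\zeta\alpha$. Bernoulli's inequality gives $1+\alpha'\ge(1+2^\zeta)^\alpha\ge2^{\zeta\alpha}$, and hence

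$$\zeta^+\ge(1+\alpha)\zeta\ge2^\alpha\zeta.$$

Since $\psi\ge\sigma_N/C_N$, we always have $\zeta=O(NH)$. Therefore $\sum\alpha=O(\log(NH))$. By convexity of $-\log(1-\alpha)$, we have $1/(1-\alpha)\le\gamma^{-2\alpha}$ on $[0,1-\gamma]$. This bounds $\phi$, and $Z\le3\max\{\phi,\psi\}$. Q.E.D.

The definition of $H$ gives

$$\log G=O\!\left(\frac{\log K}{K}\,\gamma H\right). \tag{5.1}$$

In particular, $G\le\epsilon^{-1/100}$.

Near saturation, finite steps pull $Z$ toward the interval $[0,1]$. Very near saturation, the redundant capacity $P+\sigma_i$ keeps the target away from zero.

**Lemma 7.** In an iteration from a good flow with $J_i\le1$, we have $w,w^+\le\nu$ and

$$Z^+=(1-\rho)Z+\rho g+O(\nu), \tag{5.2}$$

where $\rho,g\in[0,1]$ have the following properties.

(a) If $\bar p\le\sigma_i/8$, then $g\ge1/2$.

(b) If $\Delta F_i\ge0$, then $\rho\ge u_yu_z/2$.

(c) If $\Delta F_i\le0$, then $\frac23Y\le Y^+\le(1-\rho)^{3/2}Y$.

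**Proof:** The bounds on $w$ and $w^+$ follow from $q\ge1$. Write $u=u_y$. By (4.4), $|u|,|u_z|\le1/2$. Put

$$\tau=\frac{1-u}{1-\theta u}\in\left[\tfrac12,\tfrac32\right],\qquad \bar u=u\,\frac{1+\theta^3\tau}{1+\theta^2\tau},\qquad \xi=y(1+\theta^2)\frac{1+\theta^2\tau}{1+\theta^3\tau}.$$

Then $\bar u$ lies between $u/2$ and $u$, and $\xi\ge y\ge Y/2$. Also $1-\bar u=(1-u)(1+\theta^2)/(1+\theta^2\tau)$. Substituting (4.1) gives the identities

$$yu_y+\tilde yu_{\tilde y}=\xi\bar u,\qquad Y^+-Y=\frac{\xi\bar u}{1-\bar u},\qquad g:=Y-\xi=\frac{(1-\theta)^3}{1-\theta u+\theta^3(1-u)}.$$

The last denominator is at least $1-\theta$, so $g\in[0,1]$. In case (a), $\theta\le1/9$ and $g\ge(8/9)^3/1.06>1/2$.

Let $\rho=\bar uu_z/[(1-\bar u)(1-u_z)]$. The numbers $\bar u$ and $u_z$ have the same sign and magnitude at most $1/2$, so $\rho\in[0,1]$. Part (b) is immediate. Moreover,

$$(Y^+-z^+)-(Y-z)=\frac{\xi\bar u}{1-\bar u}-\frac{zu_z}{1-u_z}=-\rho(\xi-z)+\frac{\xi\bar u-zu_z}{(1-\bar u)(1-u_z)}.$$

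The last term is $O(\nu)$ by (4.2), and $\xi-z=Z-g-w$. This proves (5.2).

In case (c), $\rho\le\frac13|\bar u|/(1+|\bar u|)$. Hence

$$Y^+\le Y-3\rho\xi\le(1-\tfrac32\rho)Y\le(1-\rho)^{3/2}Y.$$

The lower bound on $Y^+$ follows from $|u|\le1/2$. Q.E.D.

We can now prove the main result.

**Theorem 1.** For every $N\ge2$ and $\gamma\in(0,1/2]$, there are a maximum flow problem on a planar acyclic network with $O(N^2H)$ arcs and an interior flow $x^0$ with the following properties, where $H=O(N+\gamma^{-1}\log^2(N/\gamma))$.

(a) The capacities and the coordinates of $x^0$ are integers of $O(NH)$ bits.

(b) For any stepsizes satisfying Condition L, the iterates (2.1)–(2.2) started at $x^0$ satisfy

$$\frac{\text{value of }x^k}{\text{maximum flow value}}\le\frac{4(k+1)}{2^N}\qquad\text{for all }k\ge0. \tag{5.3}$$

With Condition S in place of Condition L, the same holds for a network with $6N+1$ arcs.

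**Proof:** We use $\mathcal N_N$ and $x^0$ from Section 3. Multiplying all capacities and flows by $\epsilon^{-2N}$ gives (a) and merely rescales the iterates, so we keep the original scale.

We show by induction that $x^k$ is good for all $k\le2^{N-2}$. For these $k$, Lemma 2(b) then gives $F_N\le1+32k$, which implies (5.3). For larger $k$, (5.3) is trivial.

Let $k\le2^{N-2}$, and suppose that $x^0,\dots,x^{k-1}$ are good. Then $1\le F_N\le1+32k\le C_N-5$ at $x^k$. Fix a cell of level $i$. We claim that at all times $0,\dots,k$,

$$Y+w\ge10^{-4},\qquad|Z|\le4G^2. \tag{5.4}$$

This claim implies (3.6) at $x^k$. Indeed, the first inequality gives $\max\{y,w\}\ge1/M$. If $J_i>1$, it follows that $\bar q\ge1/2$, and then $y,w\le5G^2\le1/\epsilon$. If $J_i\le1$, then $q\ge1$, and $J_i\ge\delta_i$ gives $\min\{y,z\}\le2/\epsilon$. Since $|y-z|\le|Z|+2\le1/\epsilon$, we get $y,z\le3/\epsilon$.

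To prove (5.4), call a time a *renewal* if

$$J_i>1,\qquad 1.5\cdot10^{-4}\le Z\le2,$$

and either it is time 0 or the preceding iteration decreased $F_i$. Time 0 is a renewal, with $F_i\le2$. We verify (5.4) from any renewal until the next, stopping at time $k$ if it comes first.

By Lemma 5, the motion after a renewal has the following order.

1. $F_i$ is nonincreasing until $F_i\le2$.
2. It stays at most 2 for some time.
3. Once it exceeds 2, it is nondecreasing until $J_i\le3\delta_i$.
4. $J_i$ stays at most $3\delta_i$ for some time.
5. Once $J_i$ exceeds $3\delta_i$, $F_i$ is nonincreasing until $F_i\le2$ again.

*Before saturation.* Up to the first time with $J_i\le1$, Lemma 6 applies. It gives $Z\le2G$ during the descent, $Z\le3G$ through the iterations that start with $F_i\le2$, and $Z\le3G^2$ during the ascent. It also gives $Y+w\ge Z\ge1.4\cdot10^{-4}$.

From then until $J_i\le3\delta_i$, the quantity $Y$ is nondecreasing and so stays above $10^{-4}$. By (5.2), $|Z|\le4G^2$ during this period.

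*Correction of $Z$.* Put $\eta=\Delta F_i/J_i$. Call an iteration of this ascent *effective* if it starts with $J_i\le3\epsilon^{1/4}\sigma_i$ and has $\eta\ge\gamma/1000$.

The intervals $[J_i^+,J_i]$ of the ascent cover all windows. An iteration starting with $J_i>1$ has $J_i^+\ge\gamma$ and meets no window. Every other iteration has $J_i^+\ge J_i/2$ by Lemma 2(a).

By Lemma 4, an ineffective iteration that meets $W_j$ must start above $W_j$. There is at most one such iteration. It starts with $J_i\le3\cdot2^{-j}$ and has $\eta<\gamma/1000$, so it covers less than half of $W_j$. Hence effective iterations cover at least half of every window. The integral of $dJ/J$ is at least $1/67$ over half of a window and at most $2\eta$ over one iteration. Therefore

$$\sum_{\text{effective}}\eta\ge H/268.$$

In an effective iteration, $y,z\ge\epsilon^{-1/4}/3$ and $|y-z|\le6G^2$, so $1/2\le y/z\le2$. Since $\Delta F_i=\bar pu_y+\bar qu_z$, the larger of $u_y,u_z$ is at least $\eta$. By (4.3), the smaller is at least $\eta/5$. Lemma 7(b) now gives $\rho\ge\eta^2/10\ge\gamma\eta/10^4$. Thus

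$$\sum_{\text{effective}}\rho\ge\frac{\gamma H}{3\cdot10^6}.$$

By (5.1), it follows that $4G^2\prod_{\text{effective}}(1-\rho)\le1/10$.

Every iteration starting with $\bar p\le\sigma_i/8$ and $J_i\le1$ has $g\in[1/2,1]$. By (5.2), it multiplies the distance from $Z$ to $[1/2,1]$ by at most $1-\rho$, up to an error $O(\nu)$. This applies to every iteration of the ascent from the first effective one onward. Consequently

$$1/3\le Z\le3/2$$

when $J_i$ first reaches $3\delta_i$ or less. This remains true up to and including the first later time $k'$ at which $\bar p>\sigma_i/8$ or $J_i>1$.

*After saturation.* At time $k'$ the descent has begun. If $J_i>1$, then $k'$ is a renewal. Otherwise $1/4\le Y\le9$ at time $k'$. From then on, up to and including the first time with $J_i>1$, equation (5.2) and Lemma 7(c) give

$$2\ge Z\ge\tfrac13(Y/9)^{2/3}-\sqrt\epsilon\ge Y^{2/3}/13-\sqrt\epsilon. \tag{5.5}$$

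We also have $Y\ge Z-\nu$. Suppose that $Y$ falls below $10^{-4}$ during this period. At the first such time, $Y\ge\frac23\cdot10^{-4}$ and $Y^{2/3}/13\ge1.6Y$. Then (5.5) gives $0.6Y\le2\sqrt\epsilon$, which is false.

Hence $Y\ge10^{-4}$ throughout this period, and (5.5) gives $Z\ge1.5\cdot10^{-4}$. The first time with $J_i>1$ is therefore a renewal. This proves (5.4) and completes the induction. Q.E.D.

**Corollary 1.** Fix one of the stepsizes (2.3), (2.4), (2.5), with any $\beta\in(0,1)$ and any $p$. For every $N\ge2$, there are a planar acyclic maximum flow problem and an interior starting flow, of total encoding length $O(N^5)$, for which (5.3) holds. In particular, reaching half of the maximum flow takes at least $2^{N-3}-1$ iterations. For (2.4), and for (2.3) with $p<\infty$ or $\beta\le1/2$, the network has $O(N)$ arcs. The constants here depend on $\beta$ and $p$.

**Proof:** For (2.5), and for (2.3) with $p=\infty$, Condition L holds with $\gamma=\min\{\beta,1-\beta\}$. For (2.3) with $p=\infty$ and $\beta\le1/2$, Condition S holds with $\gamma=\beta$.

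Now let $p<\infty$, and include (2.4) by taking $p=2$ and $\beta=1$. In the network of Case S, replace every arc by a path of $\lceil2^p\rceil$ arcs of the same capacity. All resistances are multiplied by the same factor, so the directions do not change. Every coordinate of $u^k$ is repeated at least $2^p$ times, so

$$\beta/n\le\|u^k\|_\infty\le1/2.$$

The number of variables $n=O(N)$ does not depend on $\gamma$. We may therefore apply Theorem 1 with $\gamma=\beta/n$. Q.E.D.

We now return to the question of Tseng and Luo. Take the stepsize (2.3) with their ratio $\beta=1/(6m\|c\|_1)$, on the network of Case S. Here $\|c\|_1=2$, and $m,n=O(N)$ do not depend on $\gamma$. So Condition S holds with $\gamma=\beta/n$, and the encoding length is polynomial in $N$.

By [TsL89, Theorem 4], the iterates converge to an optimal solution. By [TsL89, Theorem 1 and Lemma 2], each iteration from $\bar k$ onward removes at least a fraction $\beta/n$ of the optimality gap. For $k<2^{N-2}$, however, the gap is at least $5\cdot2^N$ and an iteration removes at most 32, in the scale of Section 3. Hence $\bar k\ge2^{N-2}$ for all large $N$.

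## 6. Polynomial Convergence from a Central Starting Point

For the stepsize just considered, an off-centre start is essential. We show this by applying the dual averaging of [TsL89, Section 5] at finite times. Let $\Gamma_k$ be the optimality gap of $x^k$, and let $1/x$ denote the vector of reciprocals of the coordinates of $x$.

**Theorem 2.** Let $A$ be the node-arc incidence matrix of a connected graph with $m+1$ nodes, with one row deleted. Suppose that $c$ is integer, that (P) has an optimal solution, and that $\Gamma_0>0$. Suppose also that $x^0$ is central, meaning that $1/x^0=T_0c-A^T\pi$ for some $T_0\ge0$ and some $\pi$. If

$$\|u^k\|_\infty\le\frac1{6m\|c\|_1}\qquad\text{and}\qquad\|u^k\|_2\ge\gamma>0\qquad\text{for all }k,$$

then, with $\omega=\gamma/(2\sqrt{mn})$,

$$\Gamma_k\le\omega^{-1}(1+\omega)^{-(k-1)/2}\,\Gamma_0\qquad\text{for all }k\ge1.$$

**Proof:** By Cramer's rule and the Cauchy–Binet formula, $\pi^k$ is a convex combination of the basic dual solutions $(A_B^T)^{-1}c_B$ (see [VaL90] or [TsL89, Section 6]). The reduced costs of a basic solution are zero or costs of cycles. Hence $|r_j^k|\le\|c\|_1$.

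Put $T_k=T_0+\lambda^0+\dots+\lambda^{k-1}$. From (2.2),

$$\frac1{x_j^{k+1}}-\frac1{x_j^k}=\lambda^kr_j^k+\lambda^kr_j^k\,\frac{u_j^k}{1-u_j^k}.$$

Summing gives, for some vector $\bar\pi^k$,

$$1/x^k=T_kc-A^T\bar\pi^k+e^k,\qquad\|e^k\|_\infty\le T_k/(5m). \tag{6.1}$$

Let $x^*$ be optimal, and decompose $x^*-x^k$ conformally into at most $n$ cycle flows. One of them, say $ad$ with $a>0$ and $d\in\{0,\pm1\}^n$, satisfies $-a\,c^Td\ge\Gamma_k/n>0$. Then $c^Td\le-1$. The vector $d$ has at most $2m$ nonzero entries, and $x_j^k\ge a$ whenever $d_j=-1$. Multiplying (6.1) by $d$ yields

$$-2m/a\le T_kc^Td+2T_k/5\le T_kc^Td/2.$$

Hence $T_k\Gamma_k\le4mn$.

Also $\lambda^k(\Gamma_k-\Gamma_{k+1})=\|u^k\|_2^2\ge\gamma^2$. For $k\ge1$, the product of $\lambda^k/T_k$ and $(\Gamma_k-\Gamma_{k+1})/\Gamma_k$ is therefore at least $\omega^2$. One of these two factors is at least $\omega$, so $T_k/\Gamma_k$ grows by a factor of at least $1+\omega$ per iteration. Finally, $T_1/\Gamma_1\ge\gamma^2/\Gamma_0^2$ and $\Gamma_k^2\le4mn/(T_k/\Gamma_k)$. Q.E.D.

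For the stepsize (2.3) with $p\ge2$ and $\beta=1/(6m\|c\|_1)$, we may take $\gamma=\beta$. The gap then falls by a factor $2^L$ within

$$O\!\left(m^{3/2}n^{1/2}\|c\|_1\,\bigl(L+\log(2mn\|c\|_1)\bigr)\right)$$

iterations. For $p<2$ we take $\gamma=\beta/\sqrt n$, which costs a further factor of $\sqrt n$.

## 7. Extensions

The dual affine-scaling algorithm maximizes $b^T\pi$ subject to $A^T\pi\le c$. It coincides with the iteration of Section 2 applied to the slack vector $c-A^T\pi$ [TsL89, Section 7]. Planar duality, as in Hassin [Has81], transfers our lower bound to it.

**Corollary 2.** The iteration and size bounds of Theorem 1 and Corollary 1 also hold for the dual affine-scaling algorithm on planar shortest path problems with nonnegative integer arc lengths, from suitable interior starting points. In (5.3), the left side becomes the dual objective divided by the shortest path length.

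**Proof:** Add a sink-to-source arc to our network and embed the result in the plane. Circulations correspond one-to-one to potentials on the faces, with one potential fixed at zero, through $f_e=\pi(\text{right of }e)-\pi(\text{left of }e)$.

The constraints $0\le f_e\le\kappa_e$ on the original arcs are then the dual constraints of a shortest path problem on the faces. Crossing $e$ has length $\kappa_e$ in one direction and 0 in the other. The flow value is the potential difference across the added arc, which is the dual objective. The dual slacks are exactly the variables $\kappa_e-f_e$ and $f_e$, so the two algorithms generate the same sequence. Q.E.D.

Two questions are not settled here. The first is the complexity on networks when the starting point is central and the stepsize ratio is a constant, a case covered by neither theorem. The second arises because our networks depend on the lower bound $\gamma$ for the steps. We have not excluded a rule that inspects the capacities and the starting point, mixes long steps with much shorter ones, and is polynomial on networks from every interior point.
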